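# Direct estimation of differential networks without sparsity or incoherence

Claude

*Autonomous unpublished manuscript*

## Summary

Two genetic networks may differ through many small changes as well as a few large ones. This paper studies entrywise estimation of the difference between two Gaussian precision matrices when none of the three matrices need be sparse. With $n$ observations per group, $p$ variables and $\lambda=(\log p/n)^{1/2}$, an explicit estimator is shown to have error of order $(1+m)\lambda+M\lambda^2$, where $m$ is the largest absolute row sum of the difference and $M$ is its total absolute sum. Only the diagonals of the covariance and precision matrices need be bounded. For well-conditioned models with $p\geq n^\gamma$, $\gamma>2$, the minimax rate is determined over every convex class of differences that is invariant under signed permutations of rows and columns, and the same estimator attains it after truncation. A modified estimator has error of order $\lambda+d\lambda^2+s\lambda^3$, where $d$ and $s$ are the effective degree and size of a difference of Frobenius norm $O(n^{1/2})$. All three terms are shown to be necessary.

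*Some key words:* Approachability; Differential network; High dimensionality; Minimax rate; Precision matrix.

## 1. Introduction

Differential network analysis asks which interactions between genes are altered by a disease or a treatment (Ideker & Krogan, 2012). Its statistical theory usually assumes that almost all interactions are exactly preserved. A perturbation may, however, move a great many of them slightly. Zhao et al. (2014) identified this as the hardest situation for their direct estimator. It is then natural to ask how accurately any one change can be measured against the background of the others.

Consider independent observations $X_i\sim N(\mu_X,\Sigma_X)$ $(i=1,\ldots,n_X)$ and $Y_i\sim N(\mu_Y,\Sigma_Y)$ $(i=1,\ldots,n_Y)$ on $p\geq3$ genes. The target is $\Delta_0=(\delta^0_{jk})=\Sigma_Y^{-1}-\Sigma_X^{-1}$. Throughout,
$$n=\min(n_X,n_Y),\qquad \lambda=(\log p/n)^{1/2}.$$
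The elementwise $\ell_q$ norm of a vector or matrix is written $|\cdot|_q$. The largest absolute column sum, spectral norm and Frobenius norm are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_{\rm F}$, and $e_j$ is the $j$th coordinate vector. Accuracy is measured by $|\cdot|_\infty$, which governs the recovery of individual edges.

## 2. Previous approaches

Three types of guarantee are available. The first restricts the correlations between genes. Theorem 3 of Zhao et al. (2014) gives entrywise error of order $(1+M)\lambda$ at best. It assumes that $|\Delta_0|_1\leq M$, that $\Delta_0$ has $s_0=O(p)$ nonzero entries, and that all correlations are $O(1/s_0)$. Yuan et al. (2017) weakened this incoherence condition to irrepresentability, with constants depending on $s_0$ and on an inverse Hessian.

The second type assumes bounded eigenvalues and controls an aggregate loss. Cai & Zhang (2021) obtained Frobenius error of order $s_0^{1/2}\lambda$ when $\|\Delta_0\|_{\rm F}$ and $s_0\lambda^2$ are bounded. As an entrywise bound, this exceeds $\lambda$ by the factor $s_0^{1/2}$. Zhao et al. (2024) gave a minimax rate for differences that are both sparse and bounded in $\ell_1$ norm.

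The third type treats single entries by removing bias. Xia et al. (2015) relied on sparse individual networks. Kim et al. (2021) and Hellstern et al. (2026) needed consistent estimates of columns of an inverse Hessian, which they obtained from further sparsity assumptions. Hellstern et al. (2026) also used the Kronecker structure of that Hessian, as is done below.

The estimators proposed here require no incoherence, no exact sparsity and no consistent estimate of an inverse. The first attains the rate of Zhao et al. (2014) from the $\ell_1$ bound alone. When row sums are bounded, it keeps the rate $\lambda$ for $M$ as large as $1/\lambda$. Matching lower bounds are given for a general family of classes.

## 3. Direct estimation of a dense difference of precision matrices

### 3·1. Approximate inverse approach

Helmert contrasts give $n-1$ independent centred Gaussian observations from each group. Divide these into five folds of $N=\lfloor(n-1)/5\rfloor$ observations per group, and let $\hat\Sigma_X$ and $\hat\Sigma_Y$ be the second-moment matrices of fold 5.

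The starting point is the identity $\Sigma_X\Delta_0\Sigma_Y=\Sigma_X-\Sigma_Y$ used by Zhao et al. (2014). For $p\times p$ matrices $U$ and $V$, put $R_X=\Sigma_XU-I$ and $R_Y=\Sigma_YV-I$. Then
$$U^\top(\Sigma_X-\Sigma_Y)V=\Delta_0+\Delta_0R_Y+R_X^\top\Delta_0+R_X^\top\Delta_0R_Y.\tag{1}$$
Javanmard & Montanari (2014) observed that a sample covariance matrix can be approximately inverted without sparsity. Equation (1) calls for small residuals with respect to the population covariance matrix, and these are produced by the following recursion.

Let $x_1,\ldots,x_N$ be fold 1 of the first group, and let $\check\Sigma$ be the second-moment matrix of its fold 2. For each $j$, start from $z_0=0$ and compute
$$g_t=\sinh(\lambda z_{t-1}),\qquad z_t=z_{t-1}+e_j-(\pi\kappa/2)^{1/2}\,{\rm sgn}(x_t^\top g_t)\,x_t\qquad(t=1,\ldots,N).\tag{2}$$
Here $\sinh$ acts elementwise, ${\rm sgn}(0)=0$, and $\kappa$ is the constant in §4. The $j$th column of $U$ is
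$$u_j=\frac{\kappa^{1/2}}{N}\sum_{t:\,g_t\neq0}\frac{g_t}{(g_t^\top\check\Sigma g_t)^{1/2}}.$$
Construct $V=(v_1,\ldots,v_p)$ in the same way from the second group, and define
$$\hat\Delta=U^\top(\hat\Sigma_X-\hat\Sigma_Y)V.\tag{3}$$

Recursion (2) is an approachability strategy (Blackwell, 1956) based on a potential function (Hart & Mas-Colell, 2001). Averaging such a strategy to satisfy many population moment conditions is an idea from work on multicalibration and multiaccuracy (Gupta et al., 2021; Okoroafor et al., 2025).

### 3·2. A modified estimator

Large entries of $\Delta_0$ can be learned, and their contribution to the bias in (1) subtracted. Choose $F\geq1$ and set $\lambda_n=C_0F\lambda$, where $C_0\geq1$ is a sufficiently large constant. Let $T=\lceil2\kappa^4\log(1/\lambda)\rceil$ and $i_t=T-t+1$. From each of folds 3 and 4 take disjoint batches of sizes $N_t=\lfloor N/(2i_t^2)\rfloor$ $(t=1,\ldots,T)$. Denote the second-moment matrices of batch $t$ by $\hat\Sigma_{X,t}$ and $\hat\Sigma_{Y,t}$, and put
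$$G_t(A)=\hat\Sigma_{X,t}-\hat\Sigma_{Y,t}-\hat\Sigma_{X,t}A\hat\Sigma_{Y,t}.$$
Consider the proximal gradient iteration that starts from $\theta_0=0$ and sets
$$\theta_t=\arg\min_{\theta\in\mathcal C}\left\{\kappa^2|\theta-\theta_{t-1}|_2^2/2-\langle y_t,\theta\rangle+2\lambda_ni_t^3|\theta|_1\right\}.\tag{4}$$

First run (4) on fold 3, with $y_t=G_t(\theta_{t-1})$ and $\mathcal C=\{A:\|A\|_2\leq\kappa,\ \|A\|_{\rm F}\leq Fn^{1/2}\}$. Call the final iterate $D$. Next, for each $k$, run (4) on fold 4 with
$$y_t=G_t(D)v_k+\hat\Sigma_{X,t}(De_k-\theta_{t-1}),\qquad \mathcal C=\{\theta\in\mathbb R^p:|\theta|_2\leq5\kappa^2\},$$
and let the final iterate be the $k$th column of $B$. The matrix $D$ estimates $\Delta_0$ in aggregate, while $B$ is accurate in every column. With $\hat R_X=\hat\Sigma_XU-I$ and $\hat R_Y=\hat\Sigma_YV-I$, define
$$\tilde\Delta=\hat\Delta-B^\top\hat R_Y-\hat R_X^\top B-\hat R_X^\top D\hat R_Y.\tag{5}$$
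The last term is a second-order correction in the spirit of Robins et al. (2008).

### 3·3. Implementation

Estimator (3) involves no optimization and has $\kappa$ as its only input. It takes $O(n^2p^2)$ operations and $O(p^2+np)$ memory. Estimator (5) also requires $(p+1)T$ strongly convex programs. Averaging either estimator with its transpose makes it symmetric and cannot increase its entrywise error.

## 4. Theoretical properties

Fix $\kappa>1$ and $\tau>0$. The results use the following conditions.

*Condition 1.* The diagonal entries of $\Sigma_X$, $\Sigma_Y$, $\Sigma_X^{-1}$ and $\Sigma_Y^{-1}$ are at most $\kappa$.

*Condition 2.* The eigenvalues of $\Sigma_X$ and $\Sigma_Y$ lie in $[1/\kappa,\kappa]$.

*Condition 3.* The sample sizes are equal, and $p\geq n^\gamma$ for a fixed $\gamma>2$.

Condition 1 says that each gene has bounded variance and is not almost determined by the others. It permits hubs, strong correlations and eigenvalues of order $p$. It neither implies nor follows from incoherence. Condition 2 implies Condition 1 and $\|\Delta_0\|_2\leq\kappa$. Condition 3 is used only for lower bounds.

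The symbols $c$ and $C$ denote positive constants depending only on $\kappa$, $\tau$ and, where they occur, $\gamma$ and $\epsilon$. All statements assume that $n\geq C\log p$ for a sufficiently large $C$.

Following the capped-$\ell_1$ measure of Zhang & Zhang (2014), define the effective degree and size of $\Delta_0$ by
$$d=\max_k\sum_j\min(1,|\delta^0_{jk}|/\lambda),\qquad s=\sum_{j,k}\min(1,|\delta^0_{jk}|/\lambda).$$
They are at most the corresponding counts of nonzero entries. Put
$$\psi_1=(1+\|\Delta_0\|_1)\lambda+|\Delta_0|_1\lambda^2,\qquad \psi_2=F(\lambda+d\lambda^2+s\lambda^3).$$
For a matrix $A$, let $A_{\tau_n}$ have entries ${\rm sgn}(a_{jk})(|a_{jk}|-\tau_n)_+$. The first result concerns recovery of the network.

**Theorem 1.** *Let $(\check\Delta,\psi)$ be either $(\hat\Delta,\psi_1)$ under Condition 1, or $(\tilde\Delta,\psi_2)$ under Condition 2 with $\|\Delta_0\|_{\rm F}\leq Fn^{1/2}$. If $\tau_n\geq C\psi$, then with probability at least $1-p^{-\tau}$ the signs of $\check\Delta_{\tau_n}$ and $\Delta_0$ agree wherever $\delta^0_{jk}=0$ or $|\delta^0_{jk}|>2\tau_n$, and*
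$$\|\check\Delta_{\tau_n}-\Delta_0\|_{\rm F}^2\leq\sum_{j,k}\min(|\delta^0_{jk}|,2\tau_n)^2.$$

Every large change is therefore found, with no false discoveries, even when small changes are present. Theorem 1 follows from the main upper bound.

**Theorem 2.** *Each of the following holds with probability at least $1-p^{-\tau}$.*

*(a) Under Condition 1,*
$$|\hat\Delta-\Delta_0|_\infty\leq C\left\{(1+\|\Delta_0\|_1)\left(\frac{\log p}{n}\right)^{1/2}+|\Delta_0|_1\frac{\log p}{n}\right\}.$$

*(b) Under Condition 2, if $\|\Delta_0\|_{\rm F}\leq Fn^{1/2}$, then*
$$|\tilde\Delta-\Delta_0|_\infty\leq CF\left\{\left(\frac{\log p}{n}\right)^{1/2}+d\,\frac{\log p}{n}+s\left(\frac{\log p}{n}\right)^{3/2}\right\}.$$

For instance, suppose that $\Delta_0$ has at most $\lambda^{-2}$ nonzero entries, with at most $\lambda^{-1}$ in any row. Then (b) applies with $F=\kappa$ and gives error $O(\lambda)$, whereas $s_0^{1/2}\lambda$ may be of order one.

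To discuss optimality, let $\mathcal K$ be a set of matrices. Define $\mathcal R(\mathcal K)$ as the infimum of those $t$ for which some estimator has entrywise error at most $t$, with probability at least $3/4$, in every model satisfying Condition 2 with $\Delta_0\in\mathcal K$.

Call $\mathcal K$ a *symmetric convex class* if it is a nonempty closed convex subset of $\{A:\|A\|_2\leq\kappa\}$ that is invariant under transposition and under left or right multiplication by signed permutation matrices. Its members need not be symmetric matrices. The spectral bound loses nothing, since Condition 2 already imposes it. Let $\mathcal B=\{r\in\mathbb R^p:|r|_\infty\leq\lambda,\ |r|_2\leq1\}$, and define
$$\rho_0=\max_{A\in\mathcal K}|A|_\infty,\qquad \rho_1=\max_{A\in\mathcal K,\ r\in\mathcal B}r^\top Ae_1,\qquad \rho_2=\max_{A\in\mathcal K,\ r,r'\in\mathcal B}r^\top Ar'.$$

**Theorem 3.** *Under Condition 3, every symmetric convex class satisfies*
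$$c\min(\rho_0,\lambda+\rho_1+\rho_2)\leq\mathcal R(\mathcal K)\leq C\min(\rho_0,\lambda+\rho_1+\rho_2),$$
*with constants that do not depend on $\mathcal K$. The upper bound does not need Condition 3, and is attained by truncating the entries of $\hat\Delta$ to $[-\rho_0,\rho_0]$.*

If $\rho_0$ is bounded away from zero, truncation is unnecessary, because $\rho_1,\rho_2\leq\kappa$. The single estimator (3) is thus rate-optimal over all such classes at once.

Table 1 gives examples. Their upper bounds follow from Hölder's inequality. For their lower bounds, take $r=r'=z$, a unit vector that is constant on $\lceil\lambda^{-2}\rceil$ coordinates and zero elsewhere, and take $A$ proportional to $ze_1^\top$ or $zz^\top$.

Table 1. *Minimax entrywise rates for $1\leq m\leq M$; each class is intersected with $\{\|A\|_2\leq\kappa\}$*

| Class | Order of $\mathcal R(\mathcal K)$ |
|---|---|
| Absolute row and column sums at most $m$, and $\lvert A\rvert_1\leq M$ | $\min(1,m\lambda+M\lambda^2)$ |
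| Absolute row and column sums at most $m$ | $1$ |
| $\lvert A\rvert_q\leq M$, with $1\leq q\leq2$ | $\min(1,M\lambda^{2/q-1})$ |
| $A=A_1+A_2$, with $\lvert A_1\rvert_1\leq1$ and $\lVert A_2\rVert_2\leq\eta\leq1$ | $\lambda+\eta$ |

The first row shows that Theorem 2(a) is sharp. The second shows that bounded row sums of $\Delta_0$ do not allow uniformly consistent estimation, although bounded row sums suffice for a single precision matrix (Cai et al., 2011).

Sparse classes are not convex. For $0\leq q\leq1$, with $0^0=0$, let
$$\mathcal S_q(m,M)=\Big\{A:\ \max_k\sum_j|a_{jk}|^q\leq m,\ \ \sum_{j,k}|a_{jk}|^q\leq M,\ \ \|A\|_{\rm F}\leq\kappa n^{1/2}\Big\}.$$
Under Condition 2, the last constraint is redundant if $M\leq n$.

**Theorem 4.** *Suppose that Condition 3 holds, that $8\leq m\leq M\leq m\lambda^{-2}$, and that*
$$\psi=\lambda+m\lambda^{2-q}+M\lambda^{3-q}\leq p^{-\epsilon}$$
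*for a fixed $\epsilon>0$. Then $c\psi\leq\mathcal R\{\mathcal S_q(m,M)\}\leq C\psi$. The upper bound is attained by $\tilde\Delta$ with $F=\kappa$, without knowledge of $q$, $m$ or $M$.*

The second term has counterparts for a single precision matrix and for regression (Ren et al., 2015; Cai & Guo, 2017). The third arises from changes that touch neither endpoint of the edge being estimated.

For exact sparsity, $q=0$, suppose that Condition 3 holds, $p$ is polynomial in $n$, and $M\geq m\to\infty$. Then the rate $\lambda$ is attainable if and only if
$$m=O\{(n/\log p)^{1/2}\},\qquad M=O(n/\log p).$$
Sufficiency is Theorem 2(b). For necessity, apply Theorem 4 along a subsequence to the subclass with parameters $(\omega/\lambda,\omega/\lambda)$ or $(\omega,\omega/\lambda^2)$, where $\omega\to\infty$ slowly.

## 5. Discussion

Small changes obscure a given edge in two ways. They can accumulate at one of its endpoints, which is measured by $\rho_1$. They can also accumulate among genes weakly correlated with its endpoints, which is measured by $\rho_2$. Theorem 3 shows that, over symmetric convex classes, these two effects and sampling noise determine the minimax rate.

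The lower bounds leave open the cases of $p\leq n^2$ and of very unequal sample sizes. For $M>m\lambda^{-2}$, Theorem 2(b) remains valid over $\mathcal S_q(m,M)$ but is not claimed to be sharp. The thresholds in Theorem 1 require a bound on $\psi$. The constants have not been optimized, and the cost of sample splitting at moderate $n$ has not been studied numerically.

## Appendix

### Proofs of theorems

Bernstein's inequality, the sub-Gaussian form of Azuma's inequality and Gaussian concentration are used as in Wainwright (2019, Ch. 2). The phrase "with high probability" means with probability at least $1-p^{-\tau'}$, where $\tau'$ can be made any fixed number by enlarging the constants.

**Lemma A1.** *Let $S_X$ and $S_Y$ be independent second-moment matrices of $N'$ centred observations from the two groups. Fix $u$, $v$, $A$ and $1\leq x\leq N'$. With probability at least $1-Ce^{-x}$,*
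$$|u^\top(S_X-\Sigma_X)v|\leq C\{(u^\top\Sigma_Xu)(v^\top\Sigma_Xv)x/N'\}^{1/2},$$
*the same holds for the second group, and, under Condition 2,*
$$|u^\top(S_XAS_Y-\Sigma_XA\Sigma_Y)v|\leq C|u|_2|v|_2(\|A\|_2+N'^{-1/2}\|A\|_{\rm F})(x/N')^{1/2}.$$

*Proof.* The first bound is Bernstein's inequality for products of Gaussian variables. For the second, regressing each centred observation on its inner product with $v$ gives
$$S_Yv=\zeta\Sigma_Yv+(\zeta v^\top\Sigma_Yv/N')^{1/2}g,$$
where $\zeta\sim\chi^2_{N'}/N'$ and $g$ is centred Gaussian with covariance at most $\Sigma_Y$. With the stated probability, $\zeta\leq C$ and $|Ag|_2\leq C(\|A\|_{\rm F}+x^{1/2}\|A\|_2)$. Hence $|AS_Yv|_2\leq C|v|_2(\|A\|_2+N'^{-1/2}\|A\|_{\rm F})$. Apply the first bound to $u^\top(S_X-\Sigma_X)AS_Yv$, conditionally on $S_Y$, and to $u^\top\Sigma_XA(S_Y-\Sigma_Y)v$. □

**Lemma A2.** *Under Condition 1, with high probability,*
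$$|R_X|_\infty+|R_Y|_\infty\leq C\lambda,\qquad \max_ju_j^\top\Sigma_Xu_j\leq4\kappa,\qquad \max_kv_k^\top\Sigma_Yv_k\leq4\kappa.$$
*Under Condition 2, the columns of $U$, $V$, $\Sigma_XU$ and $\Sigma_YV$ then have Euclidean norm at most $2\kappa$.*

*Proof.* Fix $j$ and write $\Sigma=\Sigma_X$. Put $w_t=\kappa^{1/2}g_t/(g_t^\top\Sigma g_t)^{1/2}$, with $w_t=0$ if $g_t=0$. Let $\xi_t=z_t-z_{t-1}$, and let $E_t$ denote expectation given $x_1,\ldots,x_{t-1}$. For $x\sim N(0,\Sigma)$ and $g\neq0$,
$$E\{{\rm sgn}(x^\top g)x\}=(2/\pi)^{1/2}\Sigma g/(g^\top\Sigma g)^{1/2}.$$
Thus $E_t\xi_t=e_j-\Sigma w_t$. Since $(\Sigma^{-1})_{jj}\leq\kappa$, the Cauchy–Schwarz inequality gives
$$g_t^\top E_t\xi_t=g_{tj}-(\kappa g_t^\top\Sigma g_t)^{1/2}\leq0.\tag{A1}$$

Let $\Psi_t=\sum_l\cosh(\lambda z_{tl})$. For real $y$ and $h$,
$$\cosh(y+h)\leq\cosh y+h\sinh y+h^2e^{|h|}\cosh y.$$
Also $|\xi_{tl}|\leq1+C|x_{tl}|$, and $x_{tl}$ has variance at most $\kappa$. Together with (A1), these facts give $E_t\Psi_t\leq(1+C\lambda^2)\Psi_{t-1}$, so $E\Psi_N\leq p^{1+C}$. By Markov's inequality, $|z_N|_\infty\leq C\lambda^{-1}\log p\leq CN\lambda$ with high probability.

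The coordinates of $\xi_t-E_t\xi_t$ are conditionally sub-Gaussian. With $\bar w=N^{-1}\sum_tw_t$, Azuma's inequality gives $|z_N-N(e_j-\Sigma\bar w)|_\infty\leq CN\lambda$ with high probability. Therefore $|\Sigma\bar w-e_j|_\infty\leq C\lambda$.

Now $u_j=N^{-1}\sum_t\zeta_t^{-1/2}w_t$, where $\zeta_t=g_t^\top\check\Sigma g_t/g_t^\top\Sigma g_t$ has the $\chi^2_N/N$ distribution given fold 1; set $\zeta_t=1$ if $g_t=0$. For integers $1\leq r\leq N/4$,
$$E\zeta_t^{-r}\leq\prod_{i=1}^r\frac{N}{N-2i}\leq2^r,\qquad (E|\zeta_t-1|^{2r})^{1/(2r)}\leq C(r/N)^{1/2}.$$
Because $|\zeta^{-1/2}-1|\leq\zeta^{-1/2}|\zeta-1|$, the average $\bar\zeta=N^{-1}\sum_t|\zeta_t^{-1/2}-1|$ has $L_r$ norm at most $C(r/N)^{1/2}$. Taking $r$ proportional to $\log p$ gives $\bar\zeta\leq C\lambda\leq1$ with high probability. Since $w_t^\top\Sigma w_t\leq\kappa$ and $|\Sigma w_t|_\infty\leq\kappa$,
$$|\Sigma(u_j-\bar w)|_\infty\leq\kappa\bar\zeta,\qquad (u_j^\top\Sigma u_j)^{1/2}\leq\kappa^{1/2}(1+\bar\zeta).$$
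A union bound over $j$ and the two groups proves the first assertion. The second follows from the eigenvalue bounds. □

The next lemma adapts the contraction analysis of proximal gradient methods; see Agarwal et al. (2012).

**Lemma A3.** *Let $\Gamma$ be a symmetric operator with spectrum in $[\kappa^{-2},\kappa^2]$, and let $\theta^*\in\mathcal C$ satisfy $|\theta^*|_\infty\leq5\kappa^2$. If $|y_t-\Gamma(\theta^*-\theta_{t-1})|_\infty\leq\lambda_ni_t^3$ for every $t$ in (4), then*
$$|\theta_T-\theta^*|_1\leq C\varphi,\qquad \varphi=\sum_l\min(|\theta^*_l|,\lambda_n).$$

*Proof.* Put $h_t=\theta_t-\theta^*$ and $\eta_t=\lambda_ni_t^3$. Let $S=\{l:|\theta_l^*|>\lambda_n\}$, so that $\lambda_n|S|\leq\varphi$. Optimality in (4) and the triangle inequality give
$$\langle\kappa^2(h_t-h_{t-1})-y_t,h_t\rangle\leq2\eta_t(|\theta^*|_1-|\theta_t|_1)\leq2\eta_t(2|S|^{1/2}|h_t|_2-|h_t|_1+2\varphi).$$
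By the assumption on $y_t$,
$$\kappa^2|h_t|_2^2+\eta_t|h_t|_1\leq(\kappa^2-\kappa^{-2})|h_{t-1}|_2|h_t|_2+4\eta_t|S|^{1/2}|h_t|_2+4\eta_t\varphi.$$
Use $2|h_{t-1}|_2|h_t|_2\leq|h_{t-1}|_2^2+|h_t|_2^2$ and $4\eta_t|S|^{1/2}|h_t|_2\leq|h_t|_2^2/(2\kappa^2)+8\kappa^2\eta_t^2|S|$. With $\alpha=1-\kappa^{-4}$, this yields
$$|h_t|_2^2+2\kappa^{-2}\eta_t|h_t|_1\leq\alpha|h_{t-1}|_2^2+Ci_t^6\lambda_n\varphi.$$
Iterating gives
$$2\kappa^{-2}\lambda_n|h_T|_1\leq\alpha^T|\theta^*|_2^2+C\lambda_n\varphi\sum_{i\geq1}\alpha^{i-1}i^6.$$
Finally, $\alpha^T\leq\lambda^2\leq\min(1,\lambda_n^2)$. Treating $S$ and its complement separately shows that $\alpha^T|\theta^*|_2^2\leq C\lambda_n\varphi$. □

For the lower bounds, Condition 3 is assumed and both means are zero. Since $p\geq n^\gamma$ and $n\geq C\log p$, the dimension $p$ may be taken to be large.

Call a prior on $(\Sigma_X,\Sigma_Y)$ *undetectable* if it is supported on models satisfying Condition 2 and the resulting law of the data has $\chi^2$ divergence at most $1/4$ from the law under $\Sigma_X=\Sigma_Y=I$. The two laws are then within $1/4$ in total variation, so no test between them has both error probabilities at most $1/4$. Consequently, if $0\in\mathcal K$ and an undetectable prior has $\Delta_0\in\mathcal K$ and $|\Delta_0|_\infty\geq t$ almost surely, then
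$$\mathcal R(\mathcal K)\geq t/2.\tag{A2}$$

Let $J$ be the intersection of a fixed $k$-subset and a uniformly random $k'$-subset of $\{3,\ldots,p\}$. Theorem 4 of Hoeffding (1963) bounds expectations of convex functions of $|J|$ by their binomial counterparts. Hence
$$Ey^{|J|}\leq\exp\{kk'(y-1)/(p-2)\}\qquad(y\geq1).\tag{A3}$$

Vectors and matrices indexed by $\{3,\ldots,p\}$ are padded with zeros when needed. For a $(p-2)\times2$ matrix $W$ and a symmetric matrix $H$ with $\|H\|_2<1$, define the precision matrix
$$\Omega(W,H)=\begin{pmatrix}I_2+W^\top(I-H)^{-1}W&-W^\top\\-W&I-H\end{pmatrix}.$$
Under this model the first two coordinates $\xi$ are $N(0,I_2)$. Given $\xi$, the others are $N\{(I-H)^{-1}W\xi,(I-H)^{-1}\}$.

The next lemma extends the hidden-hub construction of Ren et al. (2015) and the hidden-spike construction of Berthet & Rigollet (2013) to many scales at once.

**Lemma A4.** *Let $1\leq\nu\leq\lambda^{-2}$ be an integer. Let $I_1,\ldots,I_{2L}$ be disjoint subsets of $\{3,\ldots,p\}$ with $|I_b|=2^{\lceil b/2\rceil-1}\nu$, and let $Z$ have columns $|I_b|^{-1/2}1_{I_b}$. Suppose that $W_X$, $W_Y$ and $H$ have columns in the range of $Z$ and spectral norms at most $a\lambda\nu^{1/2}$, where $a$ is a sufficiently small constant. If $P$ is a uniformly random signed permutation matrix fixing $e_1$ and $e_2$, then the prior*
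$$\Sigma_X^{-1}=P\,\Omega(W_X,0)P^\top,\qquad \Sigma_Y^{-1}=P\,\Omega(W_Y,H)P^\top$$
*is undetectable.*

*Proof.* Put $\bar Z=(e_1,e_2,Z)$. Before permutation, each covariance matrix has the form $I+\bar ZA\bar Z^\top$, where $\|A\|_2\leq\beta=4a\lambda\nu^{1/2}\leq4a$ and the leading $2\times2$ block of $A$ vanishes. Condition 2 holds for small $a$.

Let $\Lambda$ and $\Lambda'$ be the likelihood ratios of $N(0,\Sigma)$ and $N(0,\Sigma')$ to $N(0,I)$. If $\Sigma^{-1}+\Sigma'^{-1}-I$ is positive definite, Gaussian integration gives
$$E_0(\Lambda\Lambda')=\det\{I-(\Sigma-I)(\Sigma'-I)\}^{-1/2}.$$
For an independent copy $P'$ of $P$, put $O=Z^\top P^\top P'Z$ and $O_t={\rm diag}(I_2,tO)$. For one observation from either group, the last display equals $e^{f(1)/2}$, where $f(t)=-\log\det(I-AO_tAO_t^\top)$.

The vanishing block of $A$ gives $f(0)=0$. For $0\leq t\leq1$, $\|O_t\|_2\leq1$, and the nuclear norm of $O$ is at most $|O|_1$. Hence $|f'(t)|\leq2\beta^2|O|_1/(1-\beta^2)\leq3\beta^2|O|_1$. Multiplying over the $2n$ observations gives
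$$1+\chi^2\leq E\exp(3n\beta^2|O|_1).$$
Put $x_{bb'}=3n\beta^2b(b+1)b'(b'+1)$. Since $\sum_b1/\{b(b+1)\}\leq1$, convexity bounds the right-hand side by $\max_{b,b'}E\exp(x_{bb'}|O_{bb'}|)$.

Fix $b$ and $b'$, and write $x=x_{bb'}$ and $y=x/(|I_b||I_{b'}|)^{1/2}$. Here $n\beta^2=16a^2\nu\log p$, the block sizes grow geometrically, and $L\leq C\log p$. Thus $x\leq Cn\log^4p$ and $y\leq Ca^2\log p$.

The variable $(|I_b||I_{b'}|)^{1/2}O_{bb'}$ is a sum of independent signs over the intersection of $I_b$ with a uniformly random set of size $|I_{b'}|$. By (A3),
$$E\cosh(2xO_{bb'})\leq\exp\{2x^2e^{2y}/(p-2)\}\leq\exp(Cp^{2/\gamma-1+Ca^2}\log^8p).$$
For small $a$, this tends to one as $p\to\infty$, uniformly in $b$ and $b'$. The inequality $e^{|u|}\leq\cosh2u+(\cosh2u-1)^{1/2}$ and Jensen's inequality now give $\chi^2\leq1/4$. □

**Lemma A5.** *Let $\nu=\lfloor\lambda^{-2}\rfloor$, let $1\leq\ell\leq p^{-\epsilon}/\lambda$ be an integer, and put $h=a\lambda$ for a sufficiently small constant $a$. Choose a uniformly random $\nu$-subset $S$ of $\{3,\ldots,p\}$. Build a graph on $S$ by adding $\lfloor\nu\ell/8\rfloor$ edges in turn, each uniform among the nonadjacent pairs whose degrees are both below $\ell$. Let $H$ be $h$ times its adjacency matrix, and let $W=h(1_S,1_S)$. Then the prior $\Sigma_X^{-1}=\Omega(W,0)$, $\Sigma_Y^{-1}=\Omega(W,H)$ is undetectable.*

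*Proof.* At most $\nu/4$ vertices ever reach degree $\ell$, and $\ell\leq\nu/4$. Each step therefore has at least $(3\nu/4)(\nu/2)/2\geq\nu^2/6$ available pairs. Also $\|H\|_1\leq\ell h\leq ap^{-\epsilon}\leq1/4$ and $\|W\|_2\leq2a$, so Condition 2 holds for small $a$.

Let $(S',H',W')$ be an independent copy, let $J=S\cap S'$, and put
$$\Phi=\log\det(I-H)+\log\det(I-H')-\log\det(I-H-H').$$
Let $\Lambda$ and $\Lambda'$ be the one-observation likelihood ratios for $\Omega(W,H)$ and $\Omega(W',H')$. Given $\xi$, they depend only on the coordinates in $S$ and $S'$, respectively. In computing $E_0(\Lambda\Lambda'\mid\xi)$, they may therefore be replaced by the likelihood ratios of their conditional marginals $N(\mu,A)$ and $N(\mu',A')$ on $J$.

The eigenvalues of $A^{-1}$ and $A'^{-1}$ lie in $[3/4,5/4]$, and $|\mu|_\infty,|\mu'|_\infty\leq2h|\xi|_1$. At $\xi=0$ the conditional expectation equals $e^{\Phi/2}$. Since $A^{-1}+A'^{-1}-I\succeq I/2$, completing the square gives
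$$E_0(\Lambda\Lambda'\mid\xi)\leq\exp(\Phi/2+|A^{-1}\mu+A'^{-1}\mu'|_2^2)\leq\exp(\Phi/2+Ch^2|J||\xi|_2^2).$$
As $h^2|J|\leq a^2$, integration over $\xi$ gives $E_0(\Lambda\Lambda')\leq\exp(\Phi/2+Ch^2|J|)$. The same bound holds for the first group with $\Phi=0$. Hence
$$1+\chi^2\leq E\big(e^{n\Phi/2}p^{Ca^2|J|}\big).\tag{A4}$$

Now fix $S$, $S'$ and $H$, and add the edges of $H'$ in turn, starting from $\Phi=0$. Let $H^*$ be the current matrix, and put $P=(I-H-H^*)^{-1}$ and $P^*=(I-H^*)^{-1}$. These matrices are symmetric and elementwise nonnegative, with row sums at most two. Moreover, $P^*$ has no entries joining $S'$ to its complement. Therefore $Q=P-P^*=PHP^*$ satisfies
$$0\leq Q_{ij}\leq4h,\qquad \sum_{i,j\in S'}Q_{ij}\leq4\cdot1^\top H1_{S'}\leq4\ell h|J|,$$
$$\sum_{i\in S'}Q_{ii}=\sum_{i\in S'}\sum_{l\in J}(PH)_{il}P^*_{li}\leq4h|J|.$$

By the determinant formula for a rank-two update, adding the edge $\{i,j\}$ increases $\Phi$ by $\iota=f(P)-f(P^*)$, where
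$$f(P)=-\log\{(1-hP_{ij})^2-h^2P_{ii}P_{jj}\}.$$
The mean value theorem gives
$$0\leq\iota\leq ChQ_{ij}+Ch^2(Q_{ii}+Q_{jj})\leq Ch^2.$$
Each pair has conditional probability at most $6/\nu^2$. The conditional mean of $\iota$ is thus at most $\bar\iota=C(\ell h^2/\nu^2+h^3/\nu)|J|$. It follows that the conditional mean of $e^{n\iota/2}$ is at most $1+n\bar\iota e^{Cnh^2}\leq\exp(n\bar\iota p^{Ca^2})$.

There are at most $\nu\ell$ steps, and $\nu\ell\bar\iota\leq C\lambda^2p^{-\epsilon}|J|$. For small $a$ and large $p$, therefore,
$$E(e^{n\Phi/2}\mid S,S',H)\leq\exp(Cp^{Ca^2-\epsilon}|J|\log p)\leq e^{|J|}.$$
By (A3) and (A4), $1+\chi^2\leq\exp\{e\nu^2p^{Ca^2}/(p-2)\}$. Since $\nu\leq n$, this is at most $5/4$ under Condition 3. □

*Proof of Theorem 2.* Condition on folds 1 and 2, and work on the event in Lemma A2.

For (a), equation (1) bounds the conditional bias of every entry by $C(\lambda\|\Delta_0\|_1+\lambda^2|\Delta_0|_1)$. To bound the noise, put $\sigma^2=v_k^\top\Sigma_Xv_k$. Since $|\Sigma_Xv_k|_\infty\leq\kappa^{1/2}\sigma$,
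$$\sigma^2=v_k^\top\Sigma_Yv_k+(\Sigma_Xv_k)^\top\Delta_0(e_k+R_Ye_k)\leq4\kappa+\kappa^{1/2}\sigma(\|\Delta_0\|_1+C\lambda|\Delta_0|_1).$$
Thus $\sigma\leq C\psi_1/\lambda$, and similarly $(u_j^\top\Sigma_Yu_j)^{1/2}\leq C\psi_1/\lambda$. By Lemma A1 with $x=C\log p$, all entries of $\hat\Delta$ lie within $C\psi_1$ of their conditional means with high probability.

For (b), apply Lemma A1 to batch $t$, conditionally on all earlier data, with $x=Ci_t\log p$. This is allowed because $N_t\geq cn/i_t^2$ and $T^3\lambda^2$ is small. The constraints on the iterates show that every entry of $y_t$ lies within
$$C(1+Fi_t)i_t^{3/2}\lambda\leq\lambda_ni_t^3$$
of its conditional mean, provided that $C_0$ is large enough. The failure probabilities are summable over $t$. With high probability the bound therefore holds at all steps of all $p+1$ runs of (4).

On fold 3 the conditional mean of $y_t$ is $\Sigma_X(\Delta_0-\theta_{t-1})\Sigma_Y$. Lemma A3 with $\Gamma(A)=\Sigma_XA\Sigma_Y$ gives
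$$|D-\Delta_0|_1\leq C\lambda_ns.$$
On fold 4 the conditional mean is $\Sigma_X(\beta_k-\theta_{t-1})$, where
$$\beta_k=(\Delta_0-D)\Sigma_Yv_k+De_k=\Delta_0e_k+(\Delta_0-D)R_Ye_k.$$
The first expression gives $|\beta_k|_2\leq5\kappa^2$. The second gives $|\beta_k-\Delta_0e_k|_1\leq C\lambda_ns\lambda$, and hence $\sum_j\min(|\beta_{kj}|,\lambda_n)\leq C\lambda_n(d+s\lambda)$. Lemma A3 with $\Gamma=\Sigma_X$ and the triangle inequality yield
$$\|B-\Delta_0\|_1\leq C\lambda_n(d+s\lambda).$$

Given folds 1–4, $\hat R_X$ and $\hat R_Y$ are independent. By (1) and the symmetry of $\Delta_0$, the conditional bias of (5) is
$$(\Delta_0-B)^\top R_Y+R_X^\top(\Delta_0-B)+R_X^\top(\Delta_0-D)R_Y.$$
Its entries are at most $C\lambda_n(d\lambda+s\lambda^2)$ in absolute value. Apart from a constant, each entry of (5) consists of $-u_j^\top\hat\Sigma_XD\hat\Sigma_Yv_k$ and a bounded number of bilinear forms in $\hat\Sigma_X$ or $\hat\Sigma_Y$ with vectors of bounded norm. Lemma A1 bounds all their deviations by $CF\lambda$ with high probability. □

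*Proof of Theorem 1.* By Theorem 2, $|\check\Delta-\Delta_0|_\infty\leq\tau_n$ with the stated probability. Each thresholded entry then lies between zero and $\delta^0_{jk}$, and within $2\tau_n$ of $\delta^0_{jk}$. Both assertions follow. □

*Proof of Theorem 3.* By Lemma A2, the columns of $R_X$ and $R_Y$ belong to $C\mathcal B$ with high probability. The bias in (1) is then at most $C(\rho_1+\rho_2)$, and Lemma A1 bounds the noise by $C\lambda$. Truncation cannot increase the error and makes it at most $2\rho_0$. This proves the upper bound.

For the lower bound, assume that $\rho_0>0$. Take the blocks of Lemma A4 with $\nu=\lfloor\lambda^{-2}\rfloor$ and $L$ as large as possible. The odd blocks and the even blocks each cover $p_0=(2^L-1)\nu$ coordinates, and maximality gives $p\leq7p_0$. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the spans of the odd and even columns of $Z$.

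Let $\mathcal Q$ be the convex hull of the signed permutation matrices. It is closed under products and transposes, and contains all diagonal matrices with entries in $[-1,1]$. Averaging over permutations within blocks shows that it contains $\Pi$ and $\Pi'$. Convexity gives $\mathcal Q\mathcal K\mathcal Q\subset\mathcal K$. In particular, $te_je_k^\top\in\mathcal K$ whenever $|t|\leq\rho_0$.

Every $r\in\mathcal B$ is a sum of seven members of $\mathcal B$, each with at most $p_0$ nonzero entries. Take one of them and place its absolute entries in decreasing order on $I_1,I_3,\ldots$. Replace each entry by the largest in its block, obtaining $\bar r$ in the range of $\Pi$. Each of these blocks is twice the size of its predecessor, so $|\bar r|_2^2\leq\nu\lambda^2+2\leq3$. The original piece equals $Q\bar r$ for some $Q\in\mathcal Q$. The same argument applies to the even blocks, so
$$\rho_1\leq13\max_{A\in\mathcal K}|\Pi Ae_2|_2,\qquad \rho_2\leq147\max_{A\in\mathcal K}\|\Pi A\Pi'\|_2.$$
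Consequently there is a unit vector $z$ in the range of $\Pi$ such that $tze_2^\top\in\mathcal K$ for $|t|\leq\rho_1/13$. There is also a matrix $A=\Pi A\Pi'$ with $\|A\|_2=1$ such that $tA\in\mathcal K$ for $|t|\leq\rho_2/147$. Since $\Pi\Pi'=0$, the matrix $A+A^\top$ has norm one and has a unit eigenvector $z'$, with eigenvalue one, in the range of $Z$.

Let $a$ be as in Lemma A4 and let $c$ be small. Consider three choices.

(i) Take $h=c\min(\rho_0,\lambda)$, $W_X=W_Y=0$ and $H=h(e_3e_4^\top+e_4e_3^\top)$. Then $|\delta^0_{34}|=h$.

(ii) Take $h=c\min(\rho_0,\rho_1)$, $W_X=(az/4,0)$, $W_Y=(az/4,hz)$ and $H=0$. Then $\delta^0_{12}=ah/4$.

(iii) Take $h=c\min(\rho_0,\rho_2)$, $W_X=W_Y=(az'/4,az'/4)$ and $H=h(A+A^\top)$. Then $\delta^0_{12}=a^2h/\{16(1-h)\}$.

Lemma A4 applies to (ii) and (iii) because $\rho_0\leq\kappa$ and $\lambda\nu^{1/2}\geq1/2$. It applies to (i) with $\nu=L=1$ instead.

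In each case $\Delta_0$ consists of a leading $2\times2$ block with entries at most $h$, together with one of $-he_3e_4^\top$, $-hze_2^\top$ and $-hA$ and its transpose. It is therefore a sum of six members of $\mathcal K/6$. Hence it lies in $\mathcal K$, as do its conjugates by signed permutations. The largest of the three bounds given by (A2) proves the result. □

*Proof of Theorem 4.* Since $\min(1,x)\leq x^q$ for $x\geq0$, every member of the class has $d\leq m\lambda^{-q}$ and $s\leq M\lambda^{-q}$. Theorem 2(b) gives the upper bound.

Each difference constructed below has at most $n$ nonzero rows and spectral norm at most $\kappa$, so it satisfies the Frobenius constraint. Choice (i) above, with $h=a\lambda$, gives the lower bound $c\lambda$.

Next use Lemma A4 with $L=1$ and $\nu=\lfloor m\lambda^{-q}/4\rfloor$; here $\nu\lambda^2\leq\psi\leq1$. Put $w=(a\lambda/2)1_{I_1}$, $W_X=(w,0)$, $W_Y=(w,w)$ and $H=0$. The sum of $|\delta^0_{jk}|^q$ is at most $m/4+2\leq m$ in each column, and at most $m/2+3\leq M$ in total. Also $\delta^0_{12}=|w|_2^2\geq cm\lambda^{2-q}$, so (A2) gives the second term.

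Finally let $\ell=\lfloor M\lambda^{2-q}\rfloor$. If $\ell=0$, the third term is smaller than the first. Otherwise $\ell\lambda\leq\psi\leq p^{-\epsilon}$, and Lemma A5 applies. The difference is block diagonal, with lower block $-H$ and a leading $2\times2$ block whose entries all equal
$$\delta=h^21_S^\top\{(I-H)^{-1}-I\}1_S\leq1.$$
As $H$ is elementwise nonnegative,
$$\delta\geq h^21_S^\top H1_S=2h^3\lfloor\nu\ell/8\rfloor\geq cM\lambda^{3-q}.$$
The sum of $|\delta^0_{jk}|^q$ in any column is at most $\max(2,\ell\lambda^q)\leq\max(2,M\lambda^2)\leq m$. The total is at most $4+\nu\ell\lambda^q/4\leq4+M/4\leq M$. Thus (A2) gives the third term. □
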